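# Instance-Wise Lower Bounds and a Square-Root Law for Conditional Diffusive Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

A joint diffusion model of a pair $(x,y)$ can generate $x$ given $y$ if it is fed noised copies of $y$. Batzolis et al. proposed diffusing $y$ more slowly than $x$, and showed that the resulting score error vanishes as the speed of $y$ tends to zero. We prove lower bounds on the error of the *samples*, for samplers without corrector steps.

For every dependent pair whose law is a Gaussian smoothing of a compactly supported law, the variance-exploding sampler with exact scores is biased towards independence at every nonzero speed. For Gaussian data we give a lower bound in KL divergence that is sharp for weak correlations.

We then allow arbitrary separate forward processes for $x$ and $y$. The two conditional samplers of an exact joint model always satisfy $q(x|y)\,q(y|x)\ge p(x,y)$. Hence, if a pair is $\varepsilon$ times as likely under the data as under independence, one sampler makes it at least $\sqrt\varepsilon$ times as likely. For every positive distribution on finite alphabets, we construct forward processes that attain this bound up to a universal factor. For those distributions, this determines the optimal total Rényi error of every order above 2 to within 18 nats.

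## 1. Introduction

A joint diffusion model offers a simple route to conditional generation. One runs the reverse process for the target $x$, and at each step supplies a noised copy of the observed condition $y$. This procedure was suggested in [15] and is often called the replacement method. Its appeal is that one network serves for $x$ given $y$, for $y$ given $x$, and for the pair.

Batzolis, Stanczuk, Schönlieb and Etmann [5] call it the conditional diffusive estimator (CDiffE). They improve it by slowing down the condition, which gives the conditional multi-speed diffusive estimator (CMDE). Their Theorem 2 shows that the training objective bounds the joint negative log-likelihood. Their Theorem 3 shows that the error of replacing $\nabla_{x_t}\ln p(x_t|y)$ by $\nabla_{x_t}\ln p(x_t|y_t)$ tends to zero with the speed of $y$. They also propose using unrelated forward processes for the two blocks.

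These results leave two questions. First, score errors at different times might cancel, so a well-chosen positive speed might give exact samples for a given dataset. Second, a well-chosen pair of forward processes might make one model accurate in both directions. A bad example cannot answer either question, since the schedule may be tuned to the data. We therefore prove bounds that hold for each distribution separately.

Our starting point is that the training objective splits into an $x$-part and a $y$-part. Each part bounds the likelihood of one conditional sampler at every point. The bounds on the error come from evaluating these inequalities at pairs that the data make *unlikely*.

**Our contributions are the following.**

1. For Gaussian-smoothed, compactly supported, dependent data, variance-exploding CMDE with exact scores is biased at every nonzero speed. Its total variation error cannot vanish faster than the square of the speed (Theorem 1).
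2. For Gaussian data in any dimension, its KL error lies between $c\,\mathcal E^2/I$ and $\mathcal E$. Here $\mathcal E$ is the integrated approximation error of [5], $I$ is the mutual information, and $c\to1$ as the largest canonical correlation tends to zero (Theorem 2).
3. For arbitrary separate forward processes, an exact joint model satisfies $q(x|y)q(y|x)\ge p(x,y)$. The resulting total variation bound extends to learned models (Theorem 3).
4. For every positive distribution on finite alphabets, an explicit non-Gaussian forward process matches this inequality up to a universal constant (Theorem 4 and Corollary 1).

## 2. Notation

- **Data.** The pair $z=(x,y)$ has density $p$ with respect to Lebesgue or counting measure. Marginals and conditionals are identified by their arguments. We put
$$\bar p(x,y):=p(x)p(y),\qquad \ell:=p/\bar p .$$
The same objects for the diffused pair $z_t$ are $p_t,\bar p_t,\ell_t$.
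- **Divergences.** $\mathrm{TV}(a,b)=\int(a-b)_+$. The Rényi divergence is $D_\alpha(a\|b)=\frac1{\alpha-1}\ln\int a^\alpha b^{1-\alpha}$, and $D_\infty$ is its limit as $\alpha\to\infty$.
- **Dependence.** $I=\mathrm{KL}(p\|\bar p)$ is the mutual information, and $L=\mathrm{KL}(\bar p\|p)$ is the lautum information [11]. Their values for $z_T$ are $I_T$ and $L_T$.
- **Samplers.** The two conditional samplers have densities $q(x|y)$ and $q(y|x)$. They need not be conditionals of a common law. We compare $p$ with
$$q_1:=q(x|y)\,p(y),\qquad q_2:=q(y|x)\,p(x).$$

## 3. Methods

### 3.1. Background: joint diffusion models

#### 3.1.1. Models and diffusive samplers

Starting from $z_0=z$, the two blocks are noised independently by Markov kernels $k^x_n(x_n|x_{n-1})$ and $k^y_n(y_n|y_{n-1})$, for $n=1,\dots,N$. A *joint model* consists of these kernels and a reverse process
$$p_\theta(z_{0:N})=r^y(y_N)\,r^x(x_N|y_N)\prod_{n=1}^N r^x_n(x_{n-1}|z_n)\,r^y_n(y_{n-1}|z_n). \tag{1}$$
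A block may rest during a step, in which case its forward and reverse factors are omitted. The *excess loss* is
$$\Gamma:=\mathrm{KL}\big(p(z_{0:N})\,\|\,p_\theta(z_{0:N})\big),$$
and the model is *exact* if $\Gamma=0$.

The *diffusive sampler* for $x$ given $y$ first draws $\hat y_n\sim p(y_n|y)$ for all $n$. It then draws $x_N\sim r^x(\cdot|\hat y_N)$ and $x_{n-1}\sim r^x_n(\cdot|x_n,\hat y_n)$, and returns $x_0$. The $\hat y_n$ may have any joint law with these marginals. For instance, they may be drawn afresh at each step as in [5], or along one forward trajectory as in [16]. The sampler for $y$ given $x$ is defined in the same way from $r^y$ and the $r^y_n$.

Define
$$e_x(z):=\mathbb E\Big[\ln r^x(x_N|y_N)+\sum_{n}\ln\frac{r^x_n(x_{n-1}|z_n)}{k^x_n(x_n|x_{n-1})}\ \Big|\ z_0=z\Big], \tag{2}$$
and define $e_y$ likewise. We assume throughout that each term in these expectations is integrable for $p$-almost every $z$. The sum $e_x+e_y$ is the usual evidence lower bound [13].

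**Lemma 1.** *For every joint model and $p$-almost every $z$,*
$$\ln q(x|y)\ge e_x(z),\qquad \ln q(y|x)\ge e_y(z).$$
*Let $\tilde p:=\exp(e_x+e_y)$ where $p>0$, and $\tilde p:=0$ elsewhere. Then $\int\tilde p\le1$ and $\mathbb E_p\ln(p/\tilde p)=\Gamma$.*

The proof, in Appendix A.1, is the standard variational argument applied to one block at a time.

#### 3.1.2. Multi-speed diffusion

**Assumption 1.** *The density $p$ is the convolution of a compactly supported law with a nondegenerate Gaussian. On $[0,T]$ the forward process is*
$$dx=\sigma^x(t)\,dw,\qquad dy=\sigma^y(t)\,dw',$$
*with independent Wiener processes and continuous coefficients $\sigma^x>0$ and $\sigma^y\ge0$.*

This covers all nondegenerate Gaussian data. It also covers every distribution of image pairs once a small amount of Gaussian noise has been added to both images.

The Euler–Maruyama scheme with a score model $s_\theta$ has the form (1). Let $H_n$ be the covariance of the noise added in step $n$. This is the integral over that step of the likelihood weighting matrix of [5]. Let $h$ be the largest entry of any $H_n$, and let $v_n$ be the score error at step $n$. Suppose that $s_\theta$ is $C^1$ and that it and its derivative grow at most polynomially. Appendix A.2 shows that
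$$\Gamma=\mathrm{KL}(p_T\|r^yr^x)+\tfrac12\sum_n\mathbb E[v_n^\top H_nv_n]+\eta,\qquad 0\le\eta\le\tfrac h2\,\mathbb E_p\|\nabla\ln p\|^2. \tag{3}$$
Thus $\Gamma$ is the excess of the CMDE objective over its minimum, plus prior and discretisation terms.

### 3.2. Conditional generation in one direction

To isolate the effect of diffusing the condition, we remove every other source of error. The *ideal CMDE sampler* uses exact scores, starts from $p(x_T|\hat y_T)$, draws the $\hat y_n$ independently, and is taken in the limit $h\to0$.

Let $u_t:=\nabla_{y_t}\ln p(x_t|y_t)$, and define
$$\mathcal E:=\tfrac12\int_0^T\sigma^y(t)^2\,\mathbb E_{p_t}\|u_t\|^2dt,\qquad
\bar{\mathcal E}:=\tfrac12\int_0^T\sigma^y(t)^2\,\mathbb E_{\bar p_t}\|u_t\|^2dt .$$
Let $\mathcal E'$ and $\bar{\mathcal E}'$ be the same quantities with $x$ and $y$ exchanged. Appendix A.3 shows that
$$\mathcal E=I(x_T;y\,|\,y_T)+\tfrac12\int_0^T\sigma^x(t)^2\,\mathbb E\big\|\nabla_{x_t}\ln p(x_t|y_t)-\nabla_{x_t}\ln p(x_t|y)\big\|^2dt, \tag{4}$$
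$$\mathcal E+\mathcal E'=I-I_T,\qquad \bar{\mathcal E}+\bar{\mathcal E}'=L-L_T. \tag{5}$$
By (4), $\mathcal E$ is the approximation error of [5, Theorem 3], integrated with the likelihood weighting, plus a boundary term. The first identity in (5) is a form of the conservation law for directed information [10].

#### 3.2.1. Every nonzero speed is biased

**Theorem 1.** *Let Assumption 1 hold, let $x$ and $y$ be dependent, and let $\sigma^y\not\equiv0$. Then $\bar{\mathcal E}>0$, and the ideal CMDE sampler has the following properties.*

*(a) It overweights independently drawn pairs:*
$$\mathbb E_{\bar p}\ln\frac{q(x|y)}{p(x|y)}\ge\bar{\mathcal E},\qquad\text{equivalently}\qquad \mathrm{KL}(\bar p\|q_1)\le \mathrm{KL}(\bar p\|p)-\bar{\mathcal E}.$$

*(b) For every $\alpha\in(1,\infty)$, $\;D_\alpha(q_1\|p)\ge(\alpha\bar{\mathcal E}-L)/(\alpha-1)$.*

*(c) If $\sigma^y=\varepsilon g$, with $p$, $\sigma^x$ and $g$ fixed, then $\liminf_{\varepsilon\to0}\varepsilon^{-2}\,\mathrm{TV}(q_1,p)>0$.*

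The proof is in Appendix A.4.

So the errors at different times never cancel completely, and the generated pair is always closer to independence in the sense of (a). The gap can grow with the dimension. For CDiffE on an exchangeable pair, (5) gives $\bar{\mathcal E}=(L-L_T)/2$, and hence $D_3(q_1\|p)\ge (L-3L_T)/4$.

#### 3.2.2. Gaussian data

For Gaussian data the bias is visible in KL divergence, and the approximation error controls it from both sides.

**Theorem 2.** *Let Assumption 1 hold with $p$ Gaussian, and let $\rho\in(0,1)$ be the largest canonical correlation between $x$ and $y$. Then the ideal CMDE sampler satisfies*
$$\frac{(1-\rho)^2}{1+\rho^2}\cdot\frac{\mathcal E^2}{I}\ \le\ \mathrm{KL}(p\|q_1)\ \le\ \mathcal E .$$

The proof is in Appendix A.5. Section 4.1 shows that the lower bound is asymptotically attained as $\rho\to0$.

If both speeds are positive, we can apply the theorem in each direction. By (5), the two KL errors sum to at least
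$$\frac{(1-\rho)^2}{1+\rho^2}\cdot\frac{(I-I_T)^2}{2I}.$$
For weak correlations and $I_T\ll I$, this is about half of the mutual information, whatever the speeds and the dimension.

### 3.3. Conditional generation in both directions

#### 3.3.1. The square-root law

We now drop Assumption 1 and consider any joint model (1). Put
$$G:=\mathbb E_{\bar p}\big(\sqrt\ell-\ell\big)_+,\qquad B:=\mathbb E_{\bar p}\min\big(1,\sqrt\ell\big).$$
Both depend only on the data. If $p$ is positive and $x,y$ are dependent, then $G>0$. If $p$ has zeros, $G$ can vanish, as it does for a discrete pair with $x=y$.

**Theorem 3.** *The two diffusive samplers of a joint model have the following properties.*

*(a) Almost everywhere, $q(x|y)\,q(y|x)\ge\tilde p(x,y)$. If the model is exact, then*
$$q(x|y)\,q(y|x)\ge p(x,y),\qquad\text{and so}\qquad q_1q_2\ge p\,\bar p. \tag{6}$$

*(b) $\mathrm{TV}(q_1,p)+\mathrm{TV}(q_2,p)\ge2G-2\sqrt\Gamma$.*

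*(c) If $p$ is positive and the model is exact, then for every $\alpha\in(2,\infty]$,*
$$D_\alpha(q_1\|p)+D_\alpha(q_2\|p)\ \ge\ R_\alpha:=\frac{\alpha-2}{\alpha-1}\,D_{\alpha/2}(\bar p\|p),$$
*where $R_\infty=D_\infty(\bar p\|p)$. The same bound holds for the lower limit along any sequence of models with $\Gamma\to0$.*

The proof is in Appendix A.6.

Part (a) shows that the objective of [5, Theorem 2] also bounds the sum of the two conditional negative log-likelihoods. The true conditionals satisfy $p(x|y)p(y|x)=\ell\,p(x,y)$, so they violate (6) wherever $0<\ell<1$. By (b), a model can be exact in both directions only if its excess loss is at least $G^2$.

The constant in (b) is sharp for weak dependence. For $\ell\le1$ we have $2(\sqrt\ell-\ell)\ge\sqrt\ell\,(1-\ell)$, and therefore
$$2G\ge\sqrt{\inf\ell}\;\mathrm{TV}(p,\bar p).$$
Now take the exact model that generates all of $y$ and then all of $x$. It has $q_1=p$ and $q_2=\bar p$, so its total error is $\mathrm{TV}(p,\bar p)$. When $\inf\ell$ is near 1, no exact model does appreciably better than ignoring the condition in one direction.

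#### 3.3.2. A matching forward process

For strongly dependent data, much better forward processes exist.

**Theorem 4.** *Let $p$ be positive on a product of two finite sets. There is an exact joint model with $O(1+\ln(1/\min\ell))$ steps whose diffusive samplers, with the condition noised afresh at each step, satisfy*
$$q_i\le62\max\big(p,\sqrt{p\bar p}\big)\ \text{ everywhere},\qquad \mathrm{TV}(q_i,p)\le80\,B,\qquad i=1,2 .$$

In the construction, the blocks take turns at being replaced by a draw from their own marginal. This is a standard type of discrete noise [2]. The schedule halves the odds of corruption at each reverse step. A mismatched pair survives all the reverse steps with probability about $\ell$. A diffusive sampler performs every second step, so it keeps the pair with probability about $\sqrt\ell$.

**Corollary 1.** *For every positive $p$ on a product of two finite sets and every $\alpha\in(2,\infty]$,*
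$$R_\alpha\ \le\ \inf_{\text{exact joint models}}\big[D_\alpha(q_1\|p)+D_\alpha(q_2\|p)\big]\ \le\ R_\alpha+18 .$$

Both results are proved in Appendix A.7. The reverse kernels of this model draw from the true conditionals. It shows that Theorem 3 is tight, and we do not propose it as a practical algorithm.

## 4. Examples

### 4.1. Weakly correlated Gaussians

Let $x$ and $y$ be standard normal with correlation $\rho$. Let $a_t$ and $b_t$ be the noise variances accumulated by time $t$, and put
$$\beta:=\int_0^T\frac{db_t}{(1+a_t)(1+b_t)^2}.$$
The law $p(x_t|y_t)$ is Gaussian, with mean $\rho y_t/(1+b_t)$ and variance $1+a_t-\rho^2/(1+b_t)$. Solving the linear reverse SDE shows that $q(x|y)$ has variance $1+O(\rho^2)$ and mean
$$\rho y\Big[\frac1{(1+a_T)(1+b_T)}+\int_0^T\frac{da_t}{(1+a_t)^2(1+b_t)}+O(\rho^2)\Big]=\rho y\,\big[1-\beta+O(\rho^2)\big].$$
Up to $O(\rho^4)$, we therefore have
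$$\mathrm{KL}(p\|q_1)=\tfrac12\beta^2\rho^2,\qquad \mathcal E=\tfrac12\beta\rho^2,\qquad I=\tfrac12\rho^2 .$$
So the lower bound of Theorem 2 is attained to leading order for every fixed schedule. For CDiffE with $a_T\to\infty$ we get $\beta\to\frac12$, and the sampler keeps half of the correlation.

### 4.2. Rare mismatches

Let $x$ be uniform on $S$ symbols. Let $y=x$ with probability $1-\varepsilon$, and let $y$ be an independent uniform symbol otherwise. Then $\ell=\varepsilon$ off the diagonal, and $x\ne y$ has probability $(1-1/S)\varepsilon$.

By (6), the mismatch probability of any exact model, averaged over the two directions, is at least $(1-1/S)\sqrt\varepsilon$. A rate of one in a million becomes about one in a thousand.

Here $G=(1-1/S)(\sqrt\varepsilon-\varepsilon)$ and $B\le\sqrt\varepsilon+1/S$. For $\varepsilon\le\frac14$ and $S\ge\varepsilon^{-1/2}$, Theorems 3 and 4 show that the optimal sum of total variation errors over exact models is $\Theta(\sqrt\varepsilon)$.

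### 4.3. Many independent pairs

Let $p=p_0^{\otimes m}$, where $p_0$ is a positive, dependent law on finite alphabets with constant $G_0$. Suppose that an exact model and its samplers are run independently on each of the $m$ pairs.

By Theorem 3(b), in one of the two directions the squared total variation errors of the pairs sum to at least $mG_0^2$. The affinity $\int\sqrt{ab}$ multiplies over products and lies between $1-\mathrm{TV}$ and $\sqrt{1-\mathrm{TV}^2}$. Hence
$$\max_i\mathrm{TV}(q_i,p)\ge1-e^{-mG_0^2/2}.$$
In contrast, Theorem 4 applied to the whole blocks gives errors of at most $80\big(\sum\sqrt{p_0\bar p_0}\big)^m$, which is exponentially small. The choice of forward process can therefore move the total variation error from nearly 1 to nearly 0. The total Rényi error of any order above 2 remains $\Omega(m)$ for every exact model, because $R_\alpha$ is additive over products.

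## 5. Comparison with state-of-the-art

The closest earlier result is due to Trippe et al. [16, Proposition D.1 and Corollary D.2]. They derive a formula for a KL error of the replacement method, and use bivariate Gaussians to show that the error can be nonzero for a perfect model. Identity (4) is in the same spirit. In our setting it gives only an upper bound on the error of the output. Theorems 1–3 bound the output law from below, for each distribution and schedule in their respective classes. We know of no earlier bound with this scope.

The approximation guarantee of [5], developed further in [6], is an upper bound on the score error. Chen et al. [7] build a different multi-speed sampler on the approximation $p(x_t|y_t,y)\approx p(x_t|y_t)$. Rout et al. [12] analyse and correct the bias of RePaint [9] in a linear setting. Gupta et al. [8] prove that posterior sampling is computationally hard on specially constructed distributions, assuming one-way functions. Their result covers all efficient algorithms, while ours covers one family of samplers on broad classes of distributions.

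Pointwise likelihood bounds for diffusion models appear in [13, 14]. A joint bound is split into marginal and conditional parts, for a different purpose, in [3]. The product form of (6) is analogous to the cut-and-paste property of communication protocols [4] and to Kitaev's bound for coin flipping (see [1]).

## 6. Conclusions and future work

Under Assumption 1, tuning the speed of the condition can reduce the bias of CMDE on dependent data, but only speed zero removes it. If one exact model must serve both directions, no separate forward processes escape the square-root law. On finite alphabets that law is attained up to a constant.

Our lower bounds do not cover Langevin correctors, RePaint, particle methods, or samplers that use the clean condition. The construction in Theorem 4 is not Gaussian, and we do not know the best exponent for rare mismatches under Gaussian noise. The total variation bounds match up to a constant when $G$ and $B$ are comparable, or when $\ell$ is bounded away from zero. The optimal total variation error in the remaining cases is open.

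## A. Proofs

### A.1. Splitting the likelihood bound

*Proof of Lemma 1.* Fix $z=(x,y)$ and put $x_0=x$. By the definition of the sampler,
$$q(x|y)=\mathbb E_{\hat y}\int r^x(x_N|\hat y_N)\prod_n r^x_n(x_{n-1}|x_n,\hat y_n)\,dx_{1:N}.$$
Let $x_{1:N}$ follow the forward chain from $x$, independently of $\hat y$. Restricting the integral to the support of this chain gives
$$q(x|y)\ge\mathbb E\Big[r^x(x_N|\hat y_N)\prod_n\frac{r^x_n(x_{n-1}|x_n,\hat y_n)}{k^x_n(x_n|x_{n-1})}\Big].$$
Take logarithms and apply Jensen's inequality. Each resulting term involves only one $\hat y_n$. The triple $(x_{n-1},x_n,\hat y_n)$ has the same law as $(x_{n-1},x_n,y_n)$ given $z_0=z$, because the blocks are noised independently. So the terms sum to $e_x(z)$. The other direction is identical.

The same argument applied to (1) gives $\tilde p(z)\le p_\theta(z)$, so $\int\tilde p\le1$. Finally, $\ln p(z)-e_x(z)-e_y(z)$ is the conditional expectation of $\ln[p(z_{0:N})/p_\theta(z_{0:N})]$ given $z_0=z$. Its mean is $\Gamma$. ∎

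### A.2. The Euler–Maruyama scheme

Under Assumption 1, the laws of $z_t$, of $(x_t,y)$ and of their marginals are Gaussian smoothings of compactly supported laws. Each score is a linear function plus a bounded smooth function with bounded derivatives, uniformly in $t$. The densities have Gaussian tails. These facts justify the integrations by parts and the uses of Itô's formula below.

For a vector field $s$ attached to one block, write
$$\mathcal H(s):=\operatorname{div}s+\tfrac12\|s\|^2,$$
where the divergence is taken in that block.

Let $h^x_n$ be the variance added to $x$ in step $n$. Then $r^x_n=\mathcal N(x_n+h^x_ns^x_\theta(z_n,t_n),\,h^x_n\mathrm{Id})$, and
$$\ln\frac{r^x_n}{k^x_n}=-(x_n-x_{n-1})\cdot s^x_\theta-\tfrac12h^x_n\|s^x_\theta\|^2 .$$
Gaussian integration by parts gives
$$e_x(z)=\mathbb E[\ln r^x(x_N|y_N)\,|\,z]-\sum_nh^x_n\,\mathbb E[\mathcal H(s^x_\theta)(z_n,t_n)\,|\,z], \tag{7}$$
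and likewise for $e_y$.

To prove (3), let $J(t)$ be the Fisher information matrix of $p_t$, and let $\mathrm{Ent}$ denote differential entropy. Insert (7) into $\Gamma=\mathbb E_p[\ln p-e_x-e_y]$ and integrate by parts under $p_{t_n}$. This gives (3) with
$$\eta=\sum_n\Big[\mathrm{Ent}(z_n)-\mathrm{Ent}(z_{n-1})-\tfrac12\operatorname{tr}\big(H_nJ(t_n)\big)\Big].$$
The matrix $J(t)$ is non-increasing in $t$. By de Bruijn's identity, the $n$th bracket therefore lies between $0$ and $\frac12\operatorname{tr}\big(H_n(J(t_{n-1})-J(t_n))\big)$. Summing gives $0\le\eta\le\frac h2\operatorname{tr}J(0)$. ∎

### A.3. A pointwise bound for the ideal sampler

Write $(s^x_t,s^y_t)=\nabla\ln p_t$ and $m_t=\nabla_{y_t}\ln p(y_t)$, so that $u_t=s^y_t-m_t$. Define
$$\delta(z):=\int_0^T\sigma^y(t)^2\,\mathbb E[F_t(z_t)\,|\,z]\,dt,$$
where
$$F_t:=\mathcal H(s^y_t)-\mathcal H(m_t)=\operatorname{div}_yu_t+m_t\cdot u_t+\tfrac12\|u_t\|^2 .$$

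**Lemma 2.** *Under Assumption 1, the ideal CMDE sampler satisfies $\ln[q(x|y)/p(x|y)]\ge\delta(z)$ almost everywhere. Moreover $\mathbb E_p\delta=-\mathcal E$ and $\mathbb E_{\bar p}\delta=\bar{\mathcal E}$, and identities (4) and (5) hold.*

*Proof.* **The limit $h\to0$.** Fix $y$. The difference between the sampled score $s^x_t(\cdot,\hat y_t)$ and its average over $\hat y_t$ is centred and has bounded variance. These differences enter the scheme with weights $h^x_n$, so their accumulated sum has second moment $O(h)$.

The averaged score is globally Lipschitz. By Gronwall's inequality, the scheme converges in law to the reverse SDE driven by the averaged score. This limit has a density $q(\cdot|y)$ because $\sigma^x>0$.

The sum in (7) is a Riemann sum, so $e_x$ converges pointwise to
$$e^*_x(z)=\mathbb E[\ln p(x_T|y_T)\,|\,z]-\int_0^T\sigma^x(t)^2\,\mathbb E[\mathcal H(s^x_t)\,|\,z]\,dt .$$
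Lemma 1 and Fatou's lemma give $\int\varphi\,q(x|y)\,dx\ge\int\varphi\,e^{e_x^*}dx$ for every continuous, compactly supported $\varphi\ge0$. Hence $\ln q(x|y)\ge e^*_x(z)$ almost everywhere.

**Identification of $\delta$.** By the heat equation,
$$\partial_t\ln p_t=\tfrac12\sum_{b\in\{x,y\}}\sigma^b(t)^2\big(\operatorname{div}_bs^b_t+\|s^b_t\|^2\big).$$
Itô's formula then gives
$$\ln p(z)=\mathbb E[\ln p_T(z_T)\,|\,z]-\sum_{b\in\{x,y\}}\int_0^T\sigma^b(t)^2\,\mathbb E[\mathcal H(s^b_t)\,|\,z]\,dt. \tag{8}$$
Subtracting the corresponding identity for $\ln p(y)$ gives $\ln p(x|y)=e^*_x(z)-\delta(z)$. This proves the pointwise bound.

**The two means.** If $z\sim\bar p$, then $z_t\sim\bar p_t$, whose $y$-score is $m_t$. Integration by parts gives $\mathbb E_{\bar p_t}[\operatorname{div}_yu_t+m_t\cdot u_t]=0$. So $\mathbb E_{\bar p_t}F_t=\frac12\mathbb E_{\bar p_t}\|u_t\|^2$.

Under $p_t$ the $y$-score is $m_t+u_t$, and the same step gives $\mathbb E_{p_t}F_t=-\frac12\mathbb E_{p_t}\|u_t\|^2$. Integrating in time gives both means.

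**Identity (4).** Let $s^\circ_t=\nabla_{x_t}\ln p(x_t|y)$. Applying (8) with $\sigma^y=0$ gives
$$\ln p(x|y)=\mathbb E[\ln p(x_T|y)\,|\,z]-\int_0^T\sigma^x(t)^2\,\mathbb E[\mathcal H(s^\circ_t)\,|\,z]\,dt .$$
Subtract $e^*_x$ and average under $p$. The left side becomes $\mathcal E$, and the boundary terms become $I(x_T;y|y_T)$. Given $(y,y_t)$, the variable $x_t$ has score $s^\circ_t$. Integration by parts therefore gives $\mathbb E[\mathcal H(s^x_t)-\mathcal H(s^\circ_t)]=\frac12\mathbb E\|s^x_t-s^\circ_t\|^2$.

**Identity (5).** Let $\delta'$ be $\delta$ with the blocks exchanged. Equation (8) and its two marginal versions give
$$\delta+\delta'=\mathbb E[\ln\ell_T(z_T)\,|\,z]-\ln\ell(z).$$
Averaging under $p$ and under $\bar p$ gives (5). ∎

### A.4. Bias at every nonzero speed

*Proof of Theorem 1.* Suppose that $u_t\equiv0$ for some $t$. Then $x_t$ and $y_t$ are independent, so the characteristic function of $z_t$ factorises. Dividing by the nonvanishing characteristic function of the noise shows that $x$ and $y$ are independent, a contradiction. Since $u_t$ is continuous and $\bar p_t>0$, we have $\mathbb E_{\bar p_t}\|u_t\|^2>0$ for every $t$. Hence $\bar{\mathcal E}>0$.

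Put $\lambda:=q_1/p=q(x|y)/p(x|y)$.

(a) Average the inequality $\ln\lambda\ge\delta$ under $\bar p$. The two forms are equivalent because $L<\infty$ under Assumption 1.

(b) By Jensen's inequality and (a),
$$\ln\mathbb E_p\lambda^\alpha=\ln\mathbb E_{\bar p}[\ell\lambda^\alpha]\ge\mathbb E_{\bar p}\ln\ell+\alpha\,\mathbb E_{\bar p}\ln\lambda\ge\alpha\bar{\mathcal E}-L .$$

(c) Write $\delta_\varepsilon$ and $F_{t,\varepsilon}$ for the functions belonging to $\sigma^y=\varepsilon g$. The function $F_{t,\varepsilon}(z)$ is continuous in $(t,\varepsilon,z)$ and grows at most quadratically in $z$, uniformly for $\varepsilon\in[0,1]$. Therefore, pointwise,
$$\varepsilon^{-2}\delta_\varepsilon(z)\to\delta_*(z):=\int_0^Tg(t)^2\,\mathbb E[F_{t,0}(x_t,y)\,|\,z]\,dt .$$
The integration by parts in Lemma 2 and the argument of the first paragraph give
$$\mathbb E_{\bar p}\delta_*=\tfrac12\int_0^Tg(t)^2\,\mathbb E_{p(x_t)p(y)}\|\nabla_y\ln p(x_t|y)\|^2dt>0 .$$
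So $\delta_*>0$ on a set of positive Lebesgue measure. Since $p>0$, we get $\mathbb E_p(\delta_*)_+>0$. Finally,
$$\mathrm{TV}(q_1,p)=\mathbb E_p(\lambda-1)_+\ge\mathbb E_p(\delta_\varepsilon)_+,$$
and Fatou's lemma completes the proof. ∎

### A.5. Gaussian data

*Proof of Theorem 2.* By translation, assume that $p$ is centred. Put $K:=\mathrm{KL}(p\|q_1)=-\mathbb E_p\ln\lambda$. Lemma 2 gives $K\le\mathcal E$.

**Comparing the means of $\ln\lambda$.** Let $\Sigma$ and $\bar\Sigma$ be the covariances of $p$ and $\bar p$. Then $\Sigma\preceq(1+\rho)\bar\Sigma$, and this relation persists when the same noise covariance is added to both. Since $u_t$ is linear, $\bar{\mathcal E}\ge\mathcal E/(1+\rho)$.

The reverse SDE is linear, so $q_1$ is a centred Gaussian. Both $\ln\lambda$ and $\delta$ are thus a constant plus a quadratic form. Their difference $\varphi=\ln\lambda-\delta$ is nonnegative by Lemma 2. So its constant is nonnegative and its quadratic form is positive semidefinite. It follows that
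$$\mathbb E_{\bar p}\varphi\ge\frac{\mathbb E_p\varphi}{1+\rho}=\frac{\mathcal E-K}{1+\rho}.$$
Consequently
$$\mathbb E_{\bar p}\ln\lambda-\mathbb E_p\ln\lambda=\bar{\mathcal E}+\mathbb E_{\bar p}\varphi+K\ \ge\ \vartheta:=\frac{2\mathcal E}{1+\rho}. \tag{9}$$

**Interpolation.** For $\tau\in[0,1]$, let $g_\tau$ be the centred Gaussian with covariance $(1-\tau)\Sigma+\tau\bar\Sigma$. The mean of $\ln\lambda$ under $g_\tau$ is affine in $\tau$. By (9),
$$-K+\tau\vartheta\le\mathbb E_{g_\tau}\ln\lambda=\mathrm{KL}(g_\tau\|p)-\mathrm{KL}(g_\tau\|q_1)\le\mathrm{KL}(g_\tau\|p).$$
Let $\rho_i$ be the canonical correlations, and put $\kappa_i=\rho_i^2/(1-\rho_i^2)$. In canonical coordinates, $g_\tau$ has correlations $(1-\tau)\rho_i$. Using $\ln(1+a)\ge a-a^2/2$ for $a\ge0$, we obtain
$$\mathrm{KL}(g_\tau\|p)=\sum_i\Big[\tau\kappa_i-\tfrac12\ln\big(1+(2\tau-\tau^2)\kappa_i\big)\Big]\le\tfrac12\tau^2V,\qquad V:=\sum_i(\kappa_i+2\kappa_i^2).$$
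Hence $K\ge\tau\vartheta-\tau^2V/2$.

By (5), $\vartheta\le2I=\sum_i\ln(1+\kappa_i)\le V$. We may therefore take $\tau=\vartheta/V$, which gives $K\ge\vartheta^2/(2V)$. Finally, since $\sum_i\rho_i^2\le2I$,
$$V=\sum_i\frac{\rho_i^2(1+\rho_i^2)}{(1-\rho_i^2)^2}\le\frac{1+\rho^2}{(1-\rho^2)^2}\cdot2I .$$
Substituting this bound and the value of $\vartheta$ proves the theorem. ∎

### A.6. The square-root law

*Proof of Theorem 3.* By Jensen's inequality and $\int\tilde p\le1$,
$$\Gamma\ge-2\ln\int\sqrt{p\tilde p}\ \ge\ 2-2\int\sqrt{p\tilde p}\ \ge\ \int\big(\sqrt p-\sqrt{\tilde p}\big)^2. \tag{10}$$

(a) Add the two inequalities of Lemma 1. If $\Gamma=0$, then $\tilde p=p$ almost everywhere by (10).

(b) By (a), $q_1+q_2\ge2\sqrt{q_1q_2}\ge2\sqrt{\tilde p\bar p}$. Therefore
$$\sum_{i=1}^2\int(q_i-p)_+\ \ge\ 2\int\big(\sqrt{\tilde p\bar p}-p\big)_+\ \ge\ 2\int\big(\sqrt{p\bar p}-p\big)_+-2\int\sqrt{\bar p}\,\big|\sqrt p-\sqrt{\tilde p}\big| .$$
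The first term on the right is $2G$. The second is at most $2\sqrt\Gamma$, by Cauchy–Schwarz and (10).

(c) For finite $\alpha$, Cauchy–Schwarz and (a) give
$$\int q_1^\alpha p^{1-\alpha}\int q_2^\alpha p^{1-\alpha}\ \ge\ \Big(\int(\tilde p\bar p)^{\alpha/2}p^{1-\alpha}\Big)^2 .$$
If $\tilde p=p$, the logarithm of the right side is $(\alpha-2)D_{\alpha/2}(\bar p\|p)$. Dividing by $\alpha-1$ gives the claim.

If $\Gamma\to0$, then by (10) every subsequence has a further subsequence along which $\tilde p\to p$ almost everywhere. Fatou's lemma gives the statement about the lower limit. The case $\alpha=\infty$ follows because $D_\alpha$ increases to $D_\infty$. ∎

### A.7. The matching forward process

*Proof of Theorem 4.*

**The model.** Let $M\ge1$ be the least integer with $2^{-M}\le\min\ell$. Put
$$o_k=2^{-k}\ \ (0\le k\le M),\qquad o_{M+1}=0,\qquad w_k=\frac1{1+o_k},\qquad w_{-1}=0 .$$
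We number the steps $k=0,\dots,M+1$ in the order of *generation*, so the forward process performs them in decreasing order. Step $k$ moves $x$ if $k$ is even and $y$ if $k$ is odd. In the forward direction, it keeps that block with probability $w_{k-1}/w_k$. Otherwise it replaces the block by an independent draw from its marginal.

After the forward steps $M+1,\dots,k+1$, neither block has been replaced with probability $w_k$. If either has been replaced, the pair has law $\bar p$. So for $k\ge0$ the law at this stage is
$$w_kp+(1-w_k)\bar p=w_k\,\bar p\,(\ell+o_k).$$
After all forward steps the law is $\bar p$.

Take $\bar p$ as the prior and use the true reverse kernels. Only one block moves at each step, so the model has the form (1) and is exact.

Suppose that step $k$ moves $x$. By Bayes' rule, the reverse kernel at $(x,\hat y)$ keeps $x$ with probability $f_k(\ell(x,\hat y))$, where
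$$f_0:=0,\qquad f_k(\ell):=\frac{\ell+o_k}{\ell+o_{k-1}}\quad(k\ge1).$$
Otherwise it *draws* a new value. The draw comes from $p(x|\hat y)$ with probability $w_k$, and from $p(x)$ with probability $1-w_k$. Steps that move $y$ are symmetric.

**Decomposition by the last draw.** We treat both samplers at once. Call the generated block $x$ and the observed block $y$. Let $\mathcal K$ be the set of steps that move the generated block, which is either the even or the odd steps.

At step $k$, the noised condition is the unreplaced $y$ with some probability $\nu_k\ge w_k$. Otherwise it is a *decoy*, drawn from the marginal of the observed block. Note that $1-\nu_k\le1-w_k\le o_k$.

Call a draw *good* if the condition is unreplaced and the draw comes from the conditional. Call it *bad* otherwise. When $\mathcal K$ consists of the odd steps, count the initial state as a bad draw at $k=0$. When $\mathcal K$ consists of the even steps, the initial state is discarded at step 0.

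Fix $y$. Let $a_k\le1$ be the probability of a good draw at step $k$. The value of such a draw has law $p(\cdot|y)$. Let $b_k(x)$ be the probability of a bad draw with value $x$ at step $k$. Averaging $p(x|\hat y)$ over a decoy gives $p(x)$. Bounding the probability of drawing by 1, we get
$$b_k(x)\le\big[(1-\nu_k)+\nu_k(1-w_k)\big]p(x)\le2o_k\,p(x).$$
The final bound also holds for the initial state, since $o_0=1$.

The noised conditions are independent. So a value $x$ drawn at step $k$ is kept until the end with probability
$$S_k(x)=\prod_{j\in\mathcal K,\ j>k}\Big[\nu_jf_j(\ell(x,y))+(1-\nu_j)\,\mathbb E_{\text{decoy }\hat y}\,f_j(\ell(x,\hat y))\Big].$$
Splitting according to the last draw gives
$$q(x|y)=p(x|y)\sum_ka_kS_k(x)+\sum_kb_k(x)S_k(x). \tag{11}$$

**Bad draws.** Write $\ell=\ell(x,y)$ and $f_j=f_j(\ell)$, and let $k\le M$. We have $f_j\ge\frac12$ for all $j\ge1$. For $j=M+1$ this uses $o_M\le\ell$. Hence the $j$th factor of $S_k$ is at most $f_j+o_j\le(1+2o_j)f_j$. Also
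$$\prod_{j\in\mathcal K,\ j\ge1}(1+2o_j)\le e^{4/3}<4 .$$

Next, $f_{j-1}\le f_j$ for $2\le j\le M$. Pair each $j\notin\mathcal K$ in the range $k+2\le j\le M$ with $j-1\in\mathcal K$. The only indices $j>k$ outside $\mathcal K$ that can remain unpaired are $k+1$ and $M+1$. Therefore
$$\prod_{j\notin\mathcal K,\ j>k}f_j\ \ge\ \tfrac14\prod_{j\in\mathcal K,\ j>k}f_j .$$
The product over all $j>k$ telescopes to $\ell/(\ell+o_k)$. Combining these facts gives
$$S_k(x)\le8\sqrt{\frac{\ell}{\ell+o_k}}\le\frac{8\min(1,\sqrt\ell)}{\sqrt{o_k}} .$$
There are no bad draws at step $M+1$. So
$$\sum_kb_k(x)S_k(x)\le16\sum_{k\ge0}2^{-k/2}\,p(x)\min(1,\sqrt\ell)\le55\,p(x)\min(1,\sqrt\ell). \tag{12}$$

**Good draws.** Each good draw replaces the initial state, a bad draw, or an earlier good draw. The expected number of bad draws is at most $\sum_k2o_k\le4$.

A good draw made at step $k$ can be replaced by another good draw only at a step where the condition is unreplaced. Given the draw at step $k$, this has probability at most
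$$\mathbb E_{p(x|y)}\Big[1-\prod_{j>k}f_j\Big]=\mathbb E_{p(x|y)}\Big[\frac{o_k}{\ell+o_k}\Big]\le o_k\,\mathbb E_{p(x|y)}[1/\ell]=o_k .$$
Hence $\sum_ka_k\le1+4+2=7$. Together with (11) and (12), this gives
$$q_i\le7p+55\sqrt{p\bar p}\le62\max\big(p,\sqrt{p\bar p}\big).$$

**Total variation.** Define the constants
$$S^0_k:=\prod_{j\in\mathcal K,\ j>k}\big[\nu_j+\tfrac12(1-\nu_j)\big].$$
All factors of $S_k$ and $S_k^0$ lie in $[0,1]$, so
$$|S_k(x)-S^0_k|\le\sum_{j>k}\Big[1-f_j(\ell(x,y))+o_j\,\mathbb E_{\text{decoy }\hat y}\big(f_j(\ell(x,\hat y))-\tfrac12\big)\Big].$$
Average this over $(x,y)\sim p$. The pair $(x,\hat y)$ then has law $\bar p$, and $\mathbb E_p[1-f_j]=\mathbb E_{\bar p}[\ell(1-f_j)]$.

Both $\ell(1-f_j(\ell))$ and $o_j(f_j(\ell)-\frac12)$ are at most
$$\min(\ell,o_{j-1})\le\sqrt{o_{j-1}}\,\min(1,\sqrt\ell).$$
It follows that
$$\sum_k\mathbb E_p|S_k-S^0_k|\le2B\sum_{k\ge0}\sum_{j>k}2^{-(j-1)/2}\le24B .$$
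By (11) and (12), we can now write
$$q(x|y)=c(y)\,p(x|y)+\xi(x,y),$$
where $c(y)=\sum_ka_kS^0_k$ and $\mathbb E_{p(y)}\sum_x|\xi(x,y)|\le79B$. Both conditional densities sum to one, so $|1-c(y)|\le\sum_x|\xi(x,y)|$. Therefore
$$\mathrm{TV}(q_i,p)\le\tfrac12\,\mathbb E_{p(y)}\Big[|1-c(y)|+\sum_x|\xi(x,y)|\Big]\le79B. \qquad∎$$

*Proof of Corollary 1.* The lower bound is Theorem 3(c). For the upper bound, use the model of Theorem 4, and first let $\alpha$ be finite. Jensen's inequality gives $\mathbb E_p\ell^{-\alpha/2}\ge(\mathbb E_p\ell^{-1})^{\alpha/2}=1$. Hence
$$\mathbb E_p(q_i/p)^\alpha\le62^\alpha\,\mathbb E_p\max(1,\ell^{-\alpha/2})\le2\cdot62^\alpha\,\mathbb E_p\ell^{-\alpha/2}.$$
Taking logarithms and using $\alpha>2$,
$$D_\alpha(q_i\|p)\le\tfrac12R_\alpha+\frac{\alpha\ln62+\ln2}{\alpha-1}\le\tfrac12R_\alpha+9 .$$
Sum over $i=1,2$. The model does not depend on $\alpha$, so letting $\alpha\to\infty$ covers the remaining case. ∎
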